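# A one-net proof of the learning rate of the rescaled pure greedy algorithm with non-iid sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the error bound of Guo and Cai for rescaled pure greedy learning from β-mixing, non-identically distributed samples. The output is compared with a translate of itself, so the noise has to be tested against only one finite net. No chaining or Talagrand-type inequality is needed, and the restriction $p<2$ on the complexity exponent disappears. The published statement needs a correction: its proof uses kernel functions centred anywhere in the input space, while its algorithm uses only the sample points as centres. We obtain the published bound when all centres are available. For the sample dictionary we obtain it with one additional term, and we show by counterexamples that it is false without such a term.

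**Keywords:** rescaled pure greedy algorithm; β-mixing; drift error; covering number; learning rate

## 1. Introduction and assumptions

Greedy algorithms build a regression estimator from one dictionary element at a time. This paper concerns the rescaled pure greedy algorithm (RPGA) of Petrova [2], and the learning rate that Guo and Cai [1] stated for it under dependent, non-identical sampling.

We first recall the setting. Let $(X,d)$ be a compact metric space, let $M>0$, and let $\rho$ be a Borel probability measure on $Z=X\times[-M,M]$. Its marginal on $X$ is $\rho_X$, and its regression function is $f_\rho(x)=\int y\,d\rho(y|x)$. We write $\|\cdot\|$ for the norm of $L^2(\rho_X)$, so that the excess generalization error of $f$ is $\|f-f_\rho\|^2$. For a sample $z_i=(x_i,y_i)$, $1\le i\le n$, put
$$\langle f,g\rangle_n=\frac1n\sum_{i=1}^nf(x_i)g(x_i),\qquad \|f\|_n^2=\langle f,f\rangle_n,\qquad \mathcal E_{\mathbf z}(f)=\|y-f\|_n^2 .$$
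The same notation is used for vectors such as $y=(y_i)$. Truncation to $[-M,M]$ is denoted by $\pi_M$.

Let $K:X\times X\to\mathbb R$ be a kernel, possibly indefinite, and let $K_u=K(u,\cdot)$. Given a set of centres $U\subset X$ and a function $f$ in the span of $\{K_u:u\in U\}$, let $\|f\|_{l_1(U)}$ be the infimum of $\sum|c_j|$ over finite representations $f=\sum c_jK_{u_j}$ with $u_j\in U$. Set
$$B_R(U)=\{f:\|f\|_{l_1(U)}\le R\},\qquad B_R=B_R(X).$$

**Algorithm 1.** The input is the sample, a number $T$, and a nonempty compact set $U\subset X$, which may depend on the sample. Let $f_0=0$. For $k=1,2,\dots$:

1. Choose $\varphi_k\in\{K_u/\|K_u\|_n:u\in U\}$ maximizing $|\langle y-f_{k-1},\varphi_k\rangle_n|$.
2. Put $\hat f_k=f_{k-1}+\langle y-f_{k-1},\varphi_k\rangle_n\varphi_k$ and $f_k=\langle y,\hat f_k\rangle_n\hat f_k/\|\hat f_k\|_n^2$, with $f_k=0$ if $\|\hat f_k\|_n=0$.
3. If $k\ge T$ and $\mathcal E_{\mathbf z}(f_k)+\|f_k\|_{l_1(U)}\le\|y\|_n^2$, stop and output $\pi_M(f_k)$.

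The algorithm of [1] is the case $U=\{x_1,\dots,x_n\}$. As in [1], the bounds concern the output when there is one, and termination is not asserted. The stopping rule gives $f_k\in B_{M^2}$.

For independent samples, Barron et al. [3] derived learning rates for the orthogonal and relaxed greedy algorithms. Chen et al. [4] treated a semi-supervised kernel version, and Zhang et al. [5] studied the RPGA. Guo and Cai [1] allowed mixing samples with drifting marginals. Their argument, the only one we know of for this setting, rests on a uniform concentration inequality for the loss class [1, Proposition 5], which is stated there without proof. Such inequalities are usually derived from Talagrand's inequality, localization and chaining.

Estimators that are constructed on a net attain the rate $n^{-2/(2+p)}$ for every entropy exponent $p>0$; see Rakhlin et al. [6]. Our observation is that one net also suffices for the greedy output, although the algorithm uses no net. The reason is that the output nearly minimizes the empirical error on balls larger than the ball containing it, so it can be compared with its own translates. The other ingredients are standard, and we credit and prove them where they occur. Apart from basic probability, we quote only Hoeffding's lemma.

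We use the following assumptions, all of which follow from those of [1, Theorem 1].

**Mixing.** With $\sigma_i^j$ the σ-algebra generated by $z_i,\dots,z_j$, there are $\beta_0,\gamma>0$ such that
$$\beta(l):=\sup_{j\ge1}\mathbb E\sup_{A\in\sigma_{j+l}^\infty}|P(A|\sigma_1^j)-P(A)|\le\beta_0l^{-\gamma}.\tag{1.1}$$

**Drift.** The point $x_i$ has law $\rho_X^{(i)}$, and $y_i$ has conditional law $\rho(\cdot|x_i)$ given $x_i$. Write $\mathbb E_if=\int f\,d\rho_X^{(i)}$ and $\|f\|_{C^s}=\|f\|_\infty+\sup_{x\ne x'}|f(x)-f(x')|/d(x,x')^s$. For some $0<s\le1$ and $0<\alpha<1$, we have $f_\rho\in C^s(X)$ and
$$\Big|\mathbb E_if-\int f\,d\rho_X\Big|\le C_0\alpha^i\|f\|_{C^s},\qquad f\in C^s(X).\tag{1.2}$$
The condition $f_\rho\in C^s(X)$ follows by testing the Lipschitz condition [1, (1.22)] on the function $y$.

**Kernel.** We have $0<k_0\le K\le k_1$. Moreover, $K(u,x)$ is uniformly Hölder continuous of order $\mu$ in $x$ and of order $\nu$ in $u$, where $0<\mu,\nu\le1$.

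**Capacity.** Let $\mathcal N_2(F,\epsilon)$ be the supremum, over all empirical measures $Q$ on $X$, of the $\epsilon$-covering number of $F$ in $L^2(Q)$. There are $p,c_p>0$ such that, for every finite set of centres $V$,
$$\log\mathcal N_2(B_1(V),\epsilon)\le c_p\epsilon^{-p},\qquad\epsilon>0.\tag{1.3}$$

**Approximation.** Let $\mathcal H_1$ consist of the series $\sum c_jK_{u_j}/\|K_{u_j}\|$ with $u_j\in X$ and $\sum|c_j|<\infty$, normed by the infimum of $\sum|c_j|$. For some $0<q\le1$,
$$\inf_{f\in\mathcal H_1}\{\|f-f_\rho\|^2+\lambda\|f\|_{\mathcal H_1}\}\le c_q\lambda^q,\qquad0<\lambda\le1.\tag{1.4}$$

The letter $C$ denotes constants that depend only on $M$, the diameter of $X$, $\|f_\rho\|_{C^s}$ and the constants in these assumptions.

Section 2 contains the error decomposition and the results. Sections 3–5 treat the drift, sample and hypothesis errors, and Section 6 combines them. Section 7 gives the counterexamples and is not used in the proofs.

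## 2. Error decomposition and main results

Let $\xi_i=y_i-f_\rho(x_i)$ be the noise. For any functions $f,g,h$, put
$$f^*=f-g+h .$$
Later $f$ will be $f_k$, $g$ will be a point of a fixed net close to $f$, and $h$ will be a fixed approximation of $f_\rho$. Then $f^*$ is close to $f_\rho$, while $f-f^*=g-h$ lies in a fixed finite set. Expanding the squares gives
$$\|f-f_\rho\|_n^2=\|f^*-f_\rho\|_n^2+2\langle\xi,g-h\rangle_n+\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f^*).$$
We also have
$$\|g-h\|_n^2\le2\|f-f_\rho\|_n^2+2\|f^*-f_\rho\|_n^2,\qquad \|f^*-f_\rho\|_n^2\le2\|f-g\|_n^2+2\|h-f_\rho\|_n^2 .$$
Hence
$$\|f-f_\rho\|_n^2\le6\|f-g\|_n^2+6\|h-f_\rho\|_n^2+\mathcal S(g-h)+2\{\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f^*)\},\tag{2.1}$$
where
$$\mathcal S(v)=4\langle\xi,v\rangle_n-\tfrac12\|v\|_n^2 .$$
We call $\mathcal S$ the sample error and the last term of (2.1) the hypothesis error. The effect of the missing centres is measured by
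$$\omega=\sup_{u\in X}\ \inf_{v\in U}\|K_u-K_v\|_n .$$

**Theorem 1.** *Let the assumptions of Section 1 hold, and let $T\ge n$ and $0<\lambda\le1$. Let $a$ be a positive integer with $b=\lfloor n/(2a)\rfloor\ge1$. For $6b\beta(a)<\delta<1$, put $t=\log\frac{6}{\delta-6b\beta(a)}$. Then, with confidence $1-\delta$, any output of Algorithm 1 satisfies*
$$\|\pi_M(f_k)-f_\rho\|^2\le C\Big\{\lambda^q+t\,b^{-1}\lambda^{2q-2}+b^{-\frac2{2+p}}\Big\}+C\lambda^{q-1}\omega .\tag{2.2}$$
*The last term vanishes when $U=X$.*

**Theorem 2.** *Let the assumptions of Section 1 hold, and let $T\ge n$, $0<\delta<1$, $0<\zeta<\gamma/(\gamma+1)$ and*
$$n\ge\max\Big\{8^{1/\zeta},\ (6\beta_0/\delta)^{\frac1{(\gamma+1)(1-\zeta)-1}}\Big\}.$$
*Then, with confidence $1-\delta$, any output of Algorithm 1 satisfies*
$$\|\pi_M(f_k)-f_\rho\|^2\le Cn^{-\min\{\frac{q\zeta}{2-q},\frac{2\zeta}{2+p}\}}\log\frac{12}\delta+Cn^{\frac{\zeta(1-q)}{2-q}}\omega .$$

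Since $t>1$, the case $\omega=0$ gives the bounds of [1, Theorems 1 and 2], with the same block parameters and confidence, and now for every $p>0$.

In [1] these bounds are asserted for $U=\{x_1,\dots,x_n\}$ with no term in $\omega$. **That assertion is false**, as Section 7 shows. The gap is in [1, Lemma 5.1 and (5.5)], where the greedy estimate is applied to a comparison function whose centres range over $X$ and need not belong to $U$. In our proof $\omega$ enters only at the corresponding step, Proposition 5. Thus we recover the published bounds in every situation in which that lemma is valid. We do not claim that the form of the additional term is optimal.

## 3. Estimates for the drift error

Condition (1.2) comes from Smale and Zhou [7] and was used for least squares by Pan and Xiao [8]. Since the kernel may have Hölder order below $s$, we include a standard smoothing step.

**Proposition 3.** *Let $\sigma=\min\{s,\mu\}$. If $\|f\|_{C^\sigma}\le1$, then*
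$$\Big|\frac1n\sum_{i=1}^n\mathbb E_if^2-\|f\|^2\Big|\le\frac Cn .$$

*Proof.* Put $g=f^2$, so that $\|g\|_{C^\sigma}\le1$. For $0<r\le1$, let
$$g_r(x)=\inf_{u\in X}\{g(u)+2(d(x,u)/r)^s\}.$$
Considering $d(x,u)\le r$ and $d(x,u)>r$ separately gives $g-r^\sigma\le g_r\le g$. Since $d^s$ is a metric, $\|g_r\|_{C^s}\le3r^{-s}$. By (1.2),
$$\Big|\mathbb E_ig-\int g\,d\rho_X\Big|\le2r^\sigma+3C_0\alpha^ir^{-s}.$$
With $r=\alpha^{i/(2s)}$, the right side is summable in $i$. ∎

## 4. Estimates for the sample error

All function classes below are separable in the uniform norm, so the suprema are measurable.

The first lemma compares empirical and expected squares by the classical ghost-sample argument. See [9, Theorem 11.2] for a related tail bound, and [10] for the use of a negative quadratic term.

**Lemma 4.1.** *Let $x_1,\dots,x_m$ be independent, let $\epsilon\ge0$, and let $F$ be a set of continuous functions bounded in modulus by $1$. Suppose that, for every probability measure $Q$, the set $F$ contains an $\epsilon$-net in $L^2(Q)$ with at most $N$ elements. Then*
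$$\mathbb E\sup_{f\in F}\exp\sum_{i=1}^m\Big(\tfrac18f(x_i)^2-\mathbb Ef(x_i)^2\Big)\le Ne^{2m\epsilon^2}.$$
*The same bound holds with $f(x_i)^2$ and $\mathbb Ef(x_i)^2$ interchanged.*

*Proof.* Let $(x_i')$ be an independent copy of $(x_i)$. By Jensen's inequality, both expectations are at most $\mathbb E\Psi$, where
$$\Psi=\sup_{f\in F}\exp\sum_i\Big(\tfrac18f(x_i)^2-f(x_i')^2\Big).$$
Swapping $x_i$ with $x_i'$ for any set of indices preserves the joint law. It therefore suffices to fix the $2m$ points and bound the average of $\Psi$ over the $2^m$ swaps.

Take a net for the empirical measure of these points, which the swaps do not change. If $g$ is a net point within $\epsilon$ of $f$, then $f^2\le2g^2+2(f-g)^2$ and $f^2\ge\frac12g^2-(f-g)^2$ give
$$\sum_i\Big(\tfrac18f(x_i)^2-f(x_i')^2\Big)\le\sum_i\Big(\tfrac14g(x_i)^2-\tfrac12g(x_i')^2\Big)+2m\epsilon^2 .$$
For fixed $g$, the average of the exponential of the last sum is a product over $i$. With $u=g(x_i)^2$ and $v=g(x_i')^2$ in $[0,1]$, its $i$th factor is
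$$e^{-(u+v)/8}\cosh\tfrac{3(u-v)}8\le\exp\Big(-\tfrac{u+v}8+\tfrac{9(u-v)^2}{128}\Big)\le1 .$$
Summing over the net completes the proof. ∎

The second lemma transfers exponential moment bounds to the mixing sequence. It combines Yu's independent blocks [11], also used in [1, 12], with Hoeffding's convexity argument [13, Section 5]. Barrera and Gobet [14] give related transfer results.

**Lemma 4.2.** *Let $\Phi$ be a uniformly bounded family of $n$-tuples $(\phi_1,\dots,\phi_n)$ of continuous functions on $Z$, and put $S_I=\sup_{\phi\in\Phi}\sum_{i\in I}\phi_i(z_i)$. Suppose that, whenever $|I|\ge b$, we have $\mathbb Ee^{S_I}\le D$ under the product of the laws of the $z_i$, $i\in I$. Then, for the mixing sequence and every $\tau>0$,*
$$P\Big\{\frac1nS_{\{1,\dots,n\}}>\frac\tau b\Big\}\le2De^{-\tau}+2b\beta(a).$$

*Proof.* Let $I_j=\{1\le i\le n:i\equiv j\pmod{2a}\}$ for $1\le j\le2a$, so that $|I_j|\ge b$. The set $J=I_1\cup\dots\cup I_a$ consists of at most $b+1$ blocks of consecutive indices, separated by gaps of $a$ indices.

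By the definition of $\beta(a)$, making the last block independent of the earlier ones changes the probability of any event by at most $\beta(a)$. Repeating this makes all the blocks independent at a total cost of at most $b\beta(a)$. Each $I_j$ meets each block at most once, so its variables are then independent. For independent blocks, subadditivity of the supremum and convexity give
$$\mathbb Ee^{S_J/a}\le\mathbb E\exp\Big(\frac1a\sum_{j=1}^aS_{I_j}\Big)\le\frac1a\sum_{j=1}^a\mathbb Ee^{S_{I_j}}\le D .$$
By Markov's inequality, the original sequence satisfies $P\{S_J>a\tau\}\le De^{-\tau}+b\beta(a)$. The same argument applies to the complement of $J$, and $2a\le n/b$. ∎

We now fix the objects to which the lemmas will be applied. First, for every probability measure $Q$ on $X$,
$$B_R\text{ contains an $\epsilon$-net in $L^2(Q)$ with at most }\exp\big(c_p(4R/\epsilon)^p\big)\text{ elements.}\tag{4.1}$$
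Indeed, take finitely many elements of $B_R$ at mutual distances greater than $\epsilon$. They lie in $B_{2R}(V)$ for some finite $V$. By the law of large numbers, their distances also exceed $\epsilon$ for some empirical measure. So (1.3) bounds their number, and a maximal such family is the required net.

Put
$$\epsilon=b^{-1/(2+p)},\qquad L=\lambda^{q-1}\ge1,\qquad F=B_{2M^2}\cup(B_{M^2}-f_\rho).$$
Let $G\subset B_{M^2}$ be an $\epsilon$-net in $L^2(\rho_X)$ given by (4.1). Truncating the series of a near-minimizer in (1.4), and using $\|K_u\|\ge k_0$, we obtain a function
$$h\in B_{CL}\quad\text{with}\quad\|h-f_\rho\|^2\le2c_q\lambda^q.\tag{4.2}$$
None of $F$, $G$ and $h$ depends on the sample.

**Proposition 4.** *Put $\eta=\epsilon^2+t/b$. With confidence $1-\delta$, for all $f\in F$ and $g\in G$,*
$$\|f\|_n^2\le8\|f\|^2+C\eta,\qquad\|f\|^2\le8\|f\|_n^2+C\eta,\tag{4.3}$$
$$\|h-f_\rho\|_n^2\le8\|h-f_\rho\|^2+CL^2t/b,\qquad\mathcal S(g-h)\le C\eta .\tag{4.4}$$

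*Proof.* By the Hölder conditions, there is a constant $A\ge1$ such that $w=(h-f_\rho)/(AL)$ and all elements of $F/A$ have $C^\sigma$ norm at most $1$. Let $\Phi$ be the union of the following four families, one for each inequality:
$$\begin{aligned}
\phi_i(z_i)&=\tfrac18f(x_i)^2-\mathbb E_if^2-C_1\epsilon^2,&&f\in F/A;\\
\phi_i(z_i)&=\tfrac18\mathbb E_if^2-f(x_i)^2-C_1\epsilon^2,&&f\in F/A;\\
\phi_i(z_i)&=\tfrac18w(x_i)^2-\mathbb E_iw^2;\\
\phi_i(z_i)&=\frac{\xi_iv(x_i)}{4M^2}-\frac{v(x_i)^2}{32M^2}-C_1\epsilon^2,&&v\in G-h.
\end{aligned}$$
We claim that, for a large enough constant $C_1$, each family satisfies $\mathbb Ee^{S_I}\le1$ for independent variables and $m=|I|\ge b$.

By (4.1), both $G$ and suitable $\epsilon$-nets of $F/A$ have log-cardinality at most $C\epsilon^{-p}=Cb\epsilon^2\le Cm\epsilon^2$. So Lemma 4.1 proves the claim for the first two families. Applied to $\{w\}$ with radius $0$, it proves the claim for the third.

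Hoeffding's lemma [13] states that a centred variable $\xi$ with values in an interval of length $2M$ satisfies $\mathbb Ee^{\theta\xi}\le e^{\theta^2M^2/2}$ for all real $\theta$. Apply it conditionally on $x_i$, with $\theta=v(x_i)/(4M^2)$. For the fourth family this gives $\mathbb Ee^{\phi_i(z_i)}\le e^{-C_1\epsilon^2}$. Multiplying over $i\in I$ and summing over $G$ proves the claim.

Now apply Lemma 4.2 with $D=4$ and $\tau=2t$. Since $e^{-t}=\delta/6-b\beta(a)\le1/6$, the exceptional probability is at most $8e^{-2t}+2b\beta(a)\le\delta/3$. Outside the exceptional event, $\frac1n\sum_i\phi_i(z_i)\le2t/b$ for all $\phi\in\Phi$. Proposition 3 replaces the averages of $\mathbb E_if^2$ and $\mathbb E_iw^2$ by $\|f\|^2$ and $\|w\|^2$, with error $C/n\le Ct/b$. Undoing the scalings gives (4.3) and (4.4). ∎

## 5. Estimates for the hypothesis error

The next proof is Petrova's recursion [2], with a comparison function as in [3]. We also keep track of the centres outside $U$.

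**Proposition 5.** *For all $R>0$, $f^*\in B_R$ and $k\ge1$,*
$$\mathcal E_{\mathbf z}(f_k)-\mathcal E_{\mathbf z}(f^*)\le\frac{4k_1^2R^2}k+2MR\omega .$$

*Proof.* Put $r_m=y-f_m$ and $\tau_m=|\langle r_m,\varphi_{m+1}\rangle_n|$. The rescaling is an orthogonal projection, so
$$\langle r_m,f_m\rangle_n=0,\qquad\|r_{m+1}\|_n^2\le\|y-\hat f_{m+1}\|_n^2=\|r_m\|_n^2-\tau_m^2 .$$
In particular $\|r_m\|_n\le M$. The greedy choice and the definition of $\omega$ now give
$$|\langle r_m,K_u\rangle_n|\le k_1\tau_m+M\omega,\qquad u\in X.\tag{5.1}$$
Therefore
$$\|r_m\|_n^2=\langle r_m,y-f^*\rangle_n+\langle r_m,f^*\rangle_n\le\tfrac12\|r_m\|_n^2+\tfrac12\mathcal E_{\mathbf z}(f^*)+R(k_1\tau_m+M\omega).$$
Thus $e_m=\|r_m\|_n^2-\mathcal E_{\mathbf z}(f^*)-2MR\omega$ satisfies $e_m\le2k_1R\tau_m$ and $e_{m+1}\le e_m-\tau_m^2$. We may assume $e_k>0$. Then, for $0\le m<k$,
$$\frac1{e_{m+1}}-\frac1{e_m}\ge\frac{\tau_m^2}{e_m^2}\ge\frac1{4k_1^2R^2}.$$
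Summing over $m$ gives $e_k\le4k_1^2R^2/k$. ∎

## 6. Proofs of main results

*Proof of Theorem 1.* Work on the event of Proposition 4. The stopping rule gives $f_k\in B_{M^2}$ and $k\ge n\ge b$. Choose $g\in G$ with $\|f_k-g\|\le\epsilon$. Then $f_k-g$ and $f_k-f_\rho$ belong to $F$, and $f^*=f_k-g+h$ belongs to $B_{CL}$.

By (4.2)–(4.4) and Proposition 5, the four terms in (2.1) satisfy
$$\|f_k-g\|_n^2\le C\eta,\qquad\|h-f_\rho\|_n^2\le C(\lambda^q+L^2t/b),$$
$$\mathcal S(g-h)\le C\eta,\qquad\mathcal E_{\mathbf z}(f_k)-\mathcal E_{\mathbf z}(f^*)\le C(L^2/b+L\omega).$$
Since $|f_\rho|\le M$, truncation does not increase the error. By (4.3) and (2.1),
$$\|\pi_M(f_k)-f_\rho\|^2\le8\|f_k-f_\rho\|_n^2+C\eta\le C\big(\lambda^q+L^2t/b+\epsilon^2+L\omega\big),$$
which is (2.2). ∎

*Proof of Theorem 2.* As in [1], take $a=\lceil n^{1-\zeta}\rceil$ and $\lambda=n^{-\zeta/(2-q)}$. Since $n^\zeta\ge8$, we have $n^\zeta/8\le b\le n^\zeta/2$. By (1.1) and the condition on $n$,
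$$6b\beta(a)\le3\beta_0n^{\zeta-\gamma(1-\zeta)}\le\delta/2 .$$
Hence $t\le\log(12/\delta)$, and substitution in (2.2) gives the result. ∎

For i.i.d. samples, the choice $a=1$ gives the same rate with $\zeta=1$.

**Remark.** In the following two cases the published bound holds for the sample dictionary itself.

(i) *The sample is dense enough.* Comparing $\lambda$ with $b^{-1/(2-q)}$ shows that $\lambda^{q-1}b^{-1/(2-q)}\le\lambda^q+b^{-1}\lambda^{2q-2}$. So the last term of (2.2) is absorbed whenever $\omega\le Cb^{-1/(2-q)}$. If every point of $X$ is within distance $r$ of a sample point, then $\omega\le Cr^\nu$. Density of the sample is used in the same way for $l_1$ regularization in [15, 16].

(ii) *The kernel is symmetric and positive semidefinite, and $T\ge n^3$.* The Cauchy–Schwarz inequality for $K$ gives
$$\langle r_m,K_u\rangle_n^2\le K(u,u)\,\frac1n\sum_i(r_m)_i\langle r_m,K_{x_i}\rangle_n\le k_1^2M\tau_m .$$
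So (5.1) holds with $nk_1$ in place of $k_1$ and $k_1/n$ in place of $\omega$. The hypothesis error is then at most $CL^2/n$, and (2.2) holds without its last term.

## 7. Counterexamples for the sample dictionary

Let $U=\{x_1,\dots,x_n\}$. In both examples the sample is i.i.d., the kernel is Hölder continuous and bounded between positive constants, and (1.3) holds with $p=1$. Also $y=f_\rho(x)$, where $f_\rho$ is a single Lipschitz function $K_u$. Hence all hypotheses of [1, Theorem 1] hold with $p=q=s=1$. With $a=1$ and $\lambda=1/n$, that theorem would give
$$\|\pi_M(f_k)-f_\rho\|^2\le Cn^{-2/3}\log(6/\delta).\tag{7.1}$$
Since $\langle y-f_k,f_k\rangle_n=0$, the stopping inequality is equivalent to $\|f_k\|_{l_1(U)}\le\|f_k\|_n^2$.

**Example 1 (the error need not tend to zero).** Let $X=[0,2]$, let $\rho_X$ be uniform on $[0,1]$, and put
$$K(u,x)=1+(u-1)_+x+(x-1)_+u,\qquad f_\rho=K_2,\qquad M=5 .$$
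The functions $K_u$ span a space of dimension at most three, so (1.3) holds.

Almost surely, every $K_{x_i}$ equals $1$ on $[0,1]$, whereas $f_\rho(x)=1+x$ there. The first step gives $f_1=\bar yK_{x_j}$ for some $j$, where $\bar y\ge1$ is the sample mean. The residual is orthogonal to the dictionary, so $f_k=f_1$ for all $k\ge1$. Since $\|f_1\|_{l_1(U)}\le\bar y\le\bar y^2=\|f_1\|_n^2$, the algorithm stops. Its output is constant on $[0,1]$, so its squared error is at least $1/12$ for every $n$. This contradicts (7.1), and also [1, Theorem 2].

**Example 2 (full support does not restore the bound).** Let $X=\{0\}\cup\{\pm2^{-j}:j\ge1\}$, and give each of the points $\pm2^{-j}$ mass $2^{-j-1}$. Put
$$K(u,x)=2+x\,\mathbf 1\{|x|^6\ge|u|\},\qquad f_\rho=K_0,\qquad M=3 .$$
Distinct points of $X$ satisfy $\max\{|x|,|x'|\}\le2|x-x'|$, which gives the Hölder conditions with $\mu=1$ and $\nu=1/6$. Every $f\in B_1$ satisfies $|f|\le3$ and $|f(x)-f(0)|\le|x|$. So $f$ is determined to within $\epsilon$ by $O(\log(1/\epsilon))$ of its values, and (1.3) follows.

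Let $n=2^{6J}$. Let $E$ be the event that all $|x_i|\ge1/n$ and that the sample, counted with multiplicity, is symmetric about $0$. The first condition has probability $(1-1/n)^n\ge1/4$. Given it, the histogram of the first half of the sample and the reflected histogram of the second half are i.i.d., with at most $n^{12J}$ possible values. By the Cauchy–Schwarz inequality they agree with probability at least $n^{-12J}$. Thus $P(E)\ge n^{-12J}/4$.

On $E$, let $v$ be a sample point of least modulus. The function $f_\rho-K_v$ is odd and is supported on $\{|x|^6<|v|\}$, where every $K_{x_i}$ equals $2$. So it is empirically orthogonal to the dictionary. The first step therefore selects some $K_{x_j}$ that is proportional to $K_v$ on the sample. Both have sample mean $2$, so they agree on the sample, and $f_k=K_{x_j}$ for all $k\ge1$. The algorithm stops because $\|f_k\|_{l_1(U)}\le1\le\|f_k\|_n^2$.

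The output equals $2$ at $x=2^{-J-1}$, so its squared error is at least $8^{-J-1}=n^{-1/2}/8$. For $\delta=P(E)/2$, the right side of (7.1) is $O(n^{-2/3}\log^2n)$. Hence (7.1) fails for large $J$.
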